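\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{lm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FI}{\mathcal{I}_n}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Gaussian fields on the symmetric group:\\ learning and prediction from general designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian processes indexed by permutations, maximum likelihood is known to be asymptotically normal when the design is a chain that moves steadily away from its past. We remove this geometric restriction. For every sequence of designs that resolves the covariance parameter at a rate slightly faster than $n^{-1/4}$, the estimator is asymptotically normal after normalization by the observed information. The exponent $1/4$ is optimal. Normalization by the Fisher information can fail, and we characterize when it is valid. We also bound the plug-in prediction error uniformly over the group, and we treat partial rankings.
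\end{abstract}

\section{Introduction}

In many regression problems the input is an ordering: a schedule of jobs, a tour, a list of preferences. Such an input is an element of the symmetric group $S_N$. Kriging models the response as a Gaussian process on $S_N$, estimates its covariance parameters from $n$ noisy observations, and predicts with the fitted covariance. The observed permutations, which form the design, are often random, repeated, or clustered around a few good candidates. It is thus desirable to have guarantees that do not depend on how they are arranged.

Kernels on $S_N$ are studied in \cite{JV,Mania}. The work closest to ours is that of Bachoc, Broto, Gamboa and Loubes \cite{BBGL}. For exponential kernels based on three classical distances, they prove that the maximum likelihood estimator is consistent and asymptotically normal, and that the plug-in predictor is accurate at any deterministic sequence of inputs. They assume that consecutive design points are at bounded distance and that $d(\sigma_i,\sigma_j)\ge|i-j|^\beta$. They leave three questions open: designs that violate these conditions, prediction uniformly over $S_N$, and asymptotics for partial rankings.

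On other input spaces, two theories are available. Increasing-domain results \cite{MM,Bachoc,RLB} go back to the general theorem of \cite{Sweeting} and use covariance matrices with bounded eigenvalues. Fixed-domain results have recently advanced considerably. The article \cite{QBL} treats the Gaussian kernel with a nugget when the design fills a cube of $\R^p$, and \cite{Cas} treats spectral densities with power-law tails. In both, the dimension is fixed. For a general design in $S_N$, the dimension and the largest eigenvalue are both unbounded, and neither theory applies.

Our contribution has three parts. First, we prove a comparison inequality for covariance matrices that holds for every design and every $N$. Second, we deduce asymptotic normality and Wilks' theorem under a single condition, which says that the parameter can be resolved at the rate $n^{-1/4}$ up to logarithms. This exponent is optimal. The limit theorem uses the observed information, and we give a necessary and sufficient condition for the normalization of \cite{BBGL} to remain valid. Third, we bound the prediction error uniformly over $S_N$ and extend the theory to partial rankings. This addresses the three questions above. For example, asymptotic normality holds when only $n^{1/2+\epsilon}$ of the points satisfy the conditions of \cite{BBGL} and the others are arbitrary.

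Section \ref{s:cov} gives the comparison inequality. Section \ref{s:GP} contains the asymptotic results, their application to explicit designs and two counterexamples. Section \ref{s:partial} deals with partial rankings and Section \ref{s:conc} concludes. All proofs are in the appendix.

\section{Covariance matrices for rankings}\label{s:cov}

Let $d$ be Kendall's tau distance $d_\tau$ (the number of discordant pairs), the Hamming distance $d_H(\sigma,\pi)=\sum_i\mathbf 1_{\sigma(i)\ne\pi(i)}$, or Spearman's footrule distance $d_S(\sigma,\pi)=\sum_i|\sigma(i)-\pi(i)|$. These distances are integer valued and right-invariant. As in \cite{BBGL}, we use that they have Euclidean feature maps:
\begin{equation}\label{embed}
d(\sigma,\pi)=\|x(\sigma)-x(\pi)\|^2,\qquad x(\sigma)\in\R^D,\quad D\le N^2,
\end{equation}
where $x(\sigma)$ is respectively $(\mathbf 1_{\sigma(i)<\sigma(j)})_{i<j}$, $2^{-1/2}(\mathbf 1_{\sigma(i)=j})_{i,j}$ and $(\mathbf 1_{\sigma(i)\ge j})_{i,j}$.

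A design is a list $\sigma_1,\dots,\sigma_n\in S_N$ with $n\ge3$. Repetitions are allowed. Write $x_i=x(\sigma_i)$, $d_{ij}=d(\sigma_i,\sigma_j)$ and
\[
K(s)=\big(e^{-sd_{ij}}\big)_{i,j\le n},\qquad R_\theta=\theta_2K(\theta_1)+\theta_3I .
\]
Fix $\theta^*\in(0,\infty)^3$ and let $R=R_{\theta^*}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order on symmetric matrices.

A small change of $\theta_2$ or $\theta_3$ changes every variance $v^TRv$ by a small factor. This is false for $\theta_1$. The next proposition shows that it becomes true after rescaling each observation. Define
\[
\eta=\frac{\theta_1^*}{1000\ln^2n},\qquad Z_i(t)=\sum_{j=1}^ne^{-td_{ij}},\qquad
E(\delta)=\diag\Big(\frac{Z_i(\eta-\delta)}{Z_i(\eta)}\Big)_{i\le n},
\]
and, for $h\in\CC^3$,
\[
M(h)=R^{-1/2}E(h_1)\,R_{\theta^*+h}\,E(h_1)R^{-1/2}.
\]

\begin{prop}\label{p:gauge}
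There is $c>0$, depending only on $\theta^*$, with the following property. For all $n\ge3$, all $D$ and all $x_1,\dots,x_n\in\R^D$, with $d_{ij}=\|x_i-x_j\|^2$,
\[
\|E(h_1)-I\|\le\tfrac12\quad\text{and}\quad\|M(h)-I\|\le\tfrac12
\qquad\text{for all }h\in\CC^3\text{ with }\|h\|\le\frac{c}{\ln^4n}.
\]
\end{prop}

\begin{rmk}
Without the factors $E(h_1)$, the radius could not exceed a multiple of $n^{-1/2}$, because of the design in Proposition \ref{p:sharp}(i). Normalizing a kernel matrix by row sums is familiar from diffusion maps \cite{CL}, where it serves another purpose. The proof combines Toeplitz operators on the Bargmann--Fock space \cite{Bargmann} with a quadratic partition of unity, in the spirit of IMS localization \cite{CFKS}.
\end{rmk}

\section{Gaussian fields observed on general designs}\label{s:GP}

\subsection{Maximum likelihood}

Let $Y$ be a centered Gaussian process on $S_N$ with covariance $\theta_2^*e^{-\theta_1^*d}$. We observe $y_i=Y(\sigma_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent $\mathcal N(0,\theta_3^*)$ variables, independent of $Y$. Thus $y\sim\mathcal N(0,R)$. The design is deterministic unless stated otherwise. Both the design and $N$ may depend on $n$ in any way.

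Let $\Theta$ be a compact subset of $\prod_{k=1}^3[\theta_{k,\min},\theta_{k,\max}]\subset(0,\infty)^3$ with $\theta^*$ in its interior. The maximum likelihood estimator $\hth$ is any measurable minimizer over $\Theta$ of
\[
\Lambda(\theta)=\tfrac12\ln\det R_\theta+\tfrac12y^TR_\theta^{-1}y .
\]
The observed information is $J_n=\nabla^2\Lambda(\hth)$. The Fisher information $\FI$ is given by
\[
h^T\FI h=\tfrac12\|H(h)\|_F^2,\qquad H(h)=R^{-1/2}\Big(\sum_{k=1}^3h_k\frac{\partial R_{\theta^*}}{\partial\theta_k}\Big)R^{-1/2},
\]
and $\iota_n$ is its smallest eigenvalue. In the notation of \cite{BBGL}, $\FI=nM_{ML}$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $N$ or the design.

\subsection{Asymptotic results}

Let $p_\theta$ be the density of $\mathcal N(0,R_\theta)$ and let $\nu_1,\dots,\nu_n$ be the eigenvalues of $R^{-1}R_\theta$. The Bhattacharyya divergence between $\theta$ and $\theta^*$ is
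\begin{equation}\label{B}
B(\theta)=-\ln\int\sqrt{p_\theta p_{\theta^*}}=\frac12\sum_{i=1}^n\ln\frac{1+\nu_i}{2\sqrt{\nu_i}} .
\end{equation}
We define the \emph{resolution} of the design by
\[
r_n=\sup\{\|\theta-\theta^*\|:\ \theta\in\Theta,\ B(\theta)\le10\ln n\}.
\]
Replacing $y$ by a function of $y$ can only decrease $B$. Hence any informative part of the design gives an upper bound on $r_n$. Explicit bounds are in Section \ref{s:designs}.

Consistency follows from the classical covering argument for Hellinger affinities (see for instance \cite{WS}).

\begin{thrm}\label{t:cons}
For every design, $\PP(\|\hth-\theta^*\|>r_n)\le C/n$.
\end{thrm}

The other two theorems use one assumption.

\medskip
\underline{Condition A:} $r_n=o\big(n^{-1/4}(\ln n)^{-4}\big)$.
\medskip

\begin{rmk}
Condition A holds as soon as some estimator $\tilde\theta$ is accurate enough. Indeed, suppose that $\PP_\theta(\|\tilde\theta-\theta\|>r)\le n^{-22}$ for all $\theta\in\Theta$. If $\|\theta-\theta^*\|>2r$, split the integral in \eqref{B} according to whether $\|\tilde\theta-\theta^*\|\le r$. Cauchy--Schwarz gives $e^{-B(\theta)}\le2n^{-11}$. Hence $r_n\le2r$.
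\end{rmk}

With $e_1=(1,0,0)^T$, set
\[
\xi_n=\|H(e_1)\|\,\sqrt{(\FI^{-1})_{11}} .
\]
To first order, $\xi_n$ is the largest relative change of a variance $v^TRv$ when $\theta_1$ moves by one standard error. The following theorem is our main result.

\begin{thrm}\label{t:clt}
Assume Condition A.
\begin{enumerate}
\item[(i)] We have $\iota_n\ge r_n^{-2}\ln n$ for large $n$, and $\FI^{1/2}(\hth-\theta^*)=O_\PP(1)$.
\item[(ii)] The matrix $J_n$ is positive definite with probability tending to one, and
\begin{equation}\label{cltJ}
J_n^{1/2}(\hth-\theta^*)\law\mathcal N(0,I_3),\qquad 2\big(\Lambda(\theta^*)-\Lambda(\hth)\big)\law\chi^2_3 .
\end{equation}
\item[(iii)] The convergence
\begin{equation}\label{cltI}
\FI^{1/2}(\hth-\theta^*)\law\mathcal N(0,I_3)
\end{equation}
holds if and only if $\xi_n\to0$. In particular, it holds if $\|R\|=O(\sqrt n)$ or if $N=O(n^{1/8})$.
\end{enumerate}
\end{thrm}

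When $\xi_n\not\to0$, the curvature of the likelihood remains random in the limit. This is the mixed normal situation of \cite{Sweeting,Jeg}, where random normalization is the standard remedy. The main work is to show that, under Condition A, no design produces any other behaviour.

The Kriging predictor is $\widehat Y_\theta(\sigma)=k_\theta(\sigma)^TR_\theta^{-1}y$, where $k_\theta(\sigma)=(\theta_2e^{-\theta_1d(\sigma,\sigma_i)})_{i\le n}$. The next bound covers all $N!$ inputs at once and has no factor depending on their number.

\begin{thrm}\label{t:pred}
Under Condition A,
\[
\max_{\sigma\in S_N}\big|\widehat Y_{\hth}(\sigma)-\widehat Y_{\theta^*}(\sigma)\big|
=O_\PP\Big(\xi_n\ln n+\frac{\|R\|^{1/4}\ln^5n}{\sqrt{\iota_n}}\Big)
=O_\PP\Big(\frac{\|R\|^{1/2}\ln^5n}{\sqrt{\iota_n}}\Big).
\]
\end{thrm}

\subsection{Application to explicit designs}\label{s:designs}

The assumptions of \cite{BBGL} are the following, for fixed $\beta>0$ and a fixed integer $c_0\ge1$.

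\medskip
\underline{Condition 1:} $d_{ij}\ge|i-j|^\beta$ for all $i,j$.

\underline{Condition 2:} $d_{i,i+1}\le c_0$ for all $i$.
\medskip

For a nonempty set $T$ of indices, define its effective size by
\[
m(T)=\frac{|T|^2}{\sum_{i,j\in T}e^{-\theta_{1,\min}d_{ij}}}\ \ge1 .
\]
This is the diversity of order two of \cite{LC}. For an integer $p\ge0$, let $T_p$ be the set of indices $i$ such that $d_{ij}=p$ for some $j\ne i$. Let $\mu_p$ be the maximum of $m(T)$ over $T\subset T_p$, with $\mu_p=0$ if $T_p$ is empty.

\begin{prop}\label{p:geom}
\begin{enumerate}
\item[(i)] For fixed $p\ne q$ and every design, $r_n^2\le C\ln n/\min(\mu_p,\mu_q)$.
\item[(ii)] Suppose that a subsequence of the design satisfies Condition 2. Then $r_n^2\le C\ln n/m(T)$ for every nonempty subset $T$ of this subsequence. The same bound holds with $m(T)$ replaced by the diameter of the subsequence.
\end{enumerate}
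Here $C$ may depend on $p,q$ and $c_0$.
\end{prop}

Let $m_n=m(\{1,\dots,n\})$ and $b_n=\max_i\sum_je^{-\theta_{1,\min}d_{ij}}$. Since $m_n\ge n/b_n$ and $\|R\|\le Cb_n$, the three theorems give the following.

\begin{corol}\label{c:chain}
Assume Condition 2.
\begin{enumerate}
\item[(i)] If $m_n/\ln n\to\infty$, then $\hth$ is consistent.
\item[(ii)] If $m_n/(\sqrt n\ln^9n)\to\infty$, then \eqref{cltJ} holds.
\item[(iii)] If $b_n=o(\sqrt n/\ln^9n)$, then $\iota_n\ge cn/b_n$ for large $n$, both \eqref{cltJ} and \eqref{cltI} hold, and
\[
\max_{\sigma\in S_N}\big|\widehat Y_{\hth}(\sigma)-\widehat Y_{\theta^*}(\sigma)\big|=O_\PP\big(b_nn^{-1/2}\ln^5n\big)=o_\PP(1).
\]
\end{enumerate}
In (i) and (ii), it suffices that Condition 2 hold along a subsequence, with $m_n$ replaced by the effective size or the diameter of that subsequence.
\end{corol}

Condition 1 implies $b_n=O(1)$. Part (iii) therefore contains the three convergence theorems of \cite{BBGL}, together with the uniform prediction statement asked for after their Theorem 3.

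The results also apply to uniform sampling, which has no chain structure.

\begin{corol}\label{c:unif}
Let $d=d_\tau$ or $d=d_S$. Let the $\sigma_i$ be independent and uniform on $S_N$, and independent of $Y$ and of the noise. Assume that $\ln n/\ln N!\to a\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $a<1/2$, no estimator is consistent at all interior points of $\Theta$.
\item[(ii)] If $a>1/2$, then $\hth$ is consistent.
\item[(iii)] If $2/3<a<2$, then \eqref{cltJ} and \eqref{cltI} hold, with $\FI$ computed given the design, and the maximum in Theorem \ref{t:pred} is $o_\PP(1)$.
\end{enumerate}
\end{corol}

\subsection{Two counterexamples}

We call \emph{swaps} the disjoint transpositions $(2j-1\ \ 2j)$, and we take $N$ large enough. Fix three centers $\pi_0,\pi_1,\pi_2$. For $p=0,1,2$, form a group of $k_p$ design points. Each of them is the product of $\pi_p$ and of $p$ swaps that are used nowhere else. In particular, group $0$ consists of $k_0$ copies of $\pi_0$. The two designs below have bounded diameter, so they satisfy Condition 2.

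\begin{prop}\label{p:sharp}
Let $d$ be any of the three distances.
\begin{enumerate}
\item[(i)] Let $\pi_0=\pi_1=\pi_2=\mathrm{id}$ and $k_p\sim n/3$. Then $r_n=O(\sqrt{\ln n/n})$ and all the eigenvalues of $\FI$ are of order $n$. The convergence \eqref{cltJ} holds, but \eqref{cltI} fails.
\item[(ii)] Let $\pi_0,\pi_1,\pi_2$ be distinct swaps, $k_0=k_2=\lfloor\sqrt n/\ln n\rfloor$ and $k_1=n-2k_0$. Then $r_n=O(n^{-1/4}\ln n)$, but $\|J_n^{1/2}(\hth-\theta^*)\|$ and $\|\FI^{1/2}(\hth-\theta^*)\|$ both tend to infinity in probability.
\end{enumerate}
\end{prop}

By (i), random normalization can be necessary even when the information grows linearly. By (ii), Condition A is optimal up to the power of the logarithm.

\section{Extension to partial rankings}\label{s:partial}

A partial ranking $\mathsf R$ determines the set $E_{\mathsf R}$ of the permutations compatible with it. Let $d_{\rm avg}(\mathsf R,\mathsf R')$ be the mean of $d$ over $E_{\mathsf R}\times E_{\mathsf R'}$. The kernels introduced in \cite{BBGL} are $\theta_2\exp(-\theta_1d_{\rm partial}^\alpha)$, where
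\[
d_{\rm partial}(\mathsf R,\mathsf R')=d_{\rm avg}(\mathsf R,\mathsf R')-\tfrac12d_{\rm avg}(\mathsf R,\mathsf R)-\tfrac12d_{\rm avg}(\mathsf R',\mathsf R').
\]
We take $\alpha\in(0,1]$ known. As observed in \cite{BBGL}, $d_{\rm partial}$ is a squared Euclidean distance. With \eqref{embed}, it is the squared distance between the means of $x$ over $E_{\mathsf R}$ and over $E_{\mathsf R'}$. By Schoenberg's theorem \cite{Sch}, a power $\alpha\in(0,1]$ of a squared Euclidean distance on a finite set is again a squared Euclidean distance. The next proposition therefore covers these kernels.

\begin{prop}\label{p:partial}
Replace $S_N$ by any finite set $\mathcal X_n$, and $d$ by any function of the form $\|x(\cdot)-x(\cdot)\|^2$ on $\mathcal X_n^2$, where $x$ takes values in a Euclidean space of any dimension.
\begin{enumerate}
\item[(i)] Theorems \ref{t:cons} and \ref{t:clt} remain true, apart from the sufficient condition on $N$.
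\item[(ii)] Under Condition A,
\[
\max_{\mathcal X_n}\big|\widehat Y_{\hth}-\widehat Y_{\theta^*}\big|=O_\PP\Big(\sqrt{\ln(2|\mathcal X_n|)}\,\big(\xi_n+\|R\|^{1/4}\iota_n^{-1/2}\ln^4n\big)\Big).
\]
\item[(iii)] Proposition \ref{p:geom}(i) holds for real $p,q\ge0$, with $\theta_{1,\min}/3$ in the definition of $m(T)$. The constant is uniform when $p,q$ and $1/|p-q|$ are bounded.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{s:conc}

Likelihood inference for Gaussian fields on permutations does not require weak dependence. Confidence regions based on the observed information or on the likelihood ratio are asymptotically valid for every design whose resolution is slightly better than $n^{-1/4}$. The number $\xi_n$ decides whether the Fisher information can be used instead, and it also enters the uniform prediction bound.

We have not optimized the powers of $\ln n$. Condition A is nearly optimal over the class of all designs, but a particular design may need less. For instance, Corollary \ref{c:unif} does not give the limit law when $1/2<a\le2/3$ or $a\ge2$. We also do not know whether Condition A alone makes the uniform prediction error tend to zero.

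\appendix

\section{Proof for Section \ref{s:cov}}

\begin{proof}[Proof of Proposition \ref{p:gauge}]
For $v\in\R^n$ write $|v|_s^2=v^T(K(s)+I)v$. For $\alpha=1,\dots,n$, let
\[
G_\alpha=\diag\big(e^{-\eta d_{i\alpha}/2}Z_i(\eta)^{-1/2}\big)_{i\le n},\qquad D_\alpha=\diag(d_{i\alpha})_{i\le n}.
\]
Then $\sum_\alpha G_\alpha^2=I$ and $E(\delta)=\sum_\alpha G_\alpha e^{\delta D_\alpha}G_\alpha$. Note that $Z_i(\eta)\ge1$. We say that $\alpha$ is \emph{near} $i$ if $d_{i\alpha}\le8\ln n/\eta$, and \emph{far} otherwise. Thus
\begin{equation}\label{far}
\sum_{\alpha\text{ far from }i}e^{-\eta d_{i\alpha}/2}\le n^{-3}\le\tfrac1{27}.
\end{equation}
Steps 1 and 2 prove that, for $s\ge\theta_1^*/2$ and all $v,v_1,\dots,v_n\in\R^n$,
\begin{equation}\label{loc}
\sum_\alpha|G_\alpha v|_s^2\le4|v|_s^2,\qquad\Big|\sum_\alpha G_\alpha v_\alpha\Big|_s^2\le4\sum_\alpha|v_\alpha|_s^2 .
\end{equation}

\underline{Step 1:} We extend the entries of $G_\alpha$ to holomorphic functions.
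For $w\in\CC^D$ let $\mathcal Z(w)=\sum_\alpha\exp(2\eta w^Tx_\alpha-\eta\|x_\alpha\|^2)$, and let
\[
\Omega=\big\{a+\mathrm ib:\ a,b\in\R^D,\ |\mathcal Z(a+\mathrm itb)|>\mathcal Z(a)/2\text{ for all }t\in[0,1]\big\}.
\]
This set is open, contains $\R^D$, and is stable under $b\mapsto tb$ for $t\in[0,1]$. Hence it is contractible, and $\mathcal Z$ has a holomorphic square root on $\Omega$ that is positive on $\R^D$. Put
\[
g_\alpha(w)=\mathcal Z(w)^{-1/2}\exp\big(\eta w^Tx_\alpha-\eta\|x_\alpha\|^2/2\big)\ \text{ on }\Omega,\qquad g_\alpha=0\ \text{ elsewhere}.
\]
Then $\sum_\alpha|g_\alpha|^2\le2$ everywhere, and $g_\alpha(x_i)=(G_\alpha)_{ii}$. Let
\[
\Omega_i=\big\{\zeta\in\CC^D:\ |\zeta^T(x_\alpha-x_i)|^2\le7d_{i\alpha}\ln n/\theta_1^*\text{ for all }\alpha\big\}.
\]
This set is stable under multiplication by complex numbers of modulus at most one, and under shrinking of the imaginary part.

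We claim that $x_i+\Omega_i\subset\Omega$. Let $\zeta\in\Omega_i$. Up to a common nonzero factor, the terms of $\mathcal Z(x_i+\zeta)$ are $\exp(-\eta d_{i\alpha}+2\eta\zeta^T(x_\alpha-x_i))$. By the choice of $\eta$, the number $2\eta|\zeta^T(x_\alpha-x_i)|$ is at most $1/2$ for near $\alpha$, and at most $\eta d_{i\alpha}/2$ for far $\alpha$. Let $\Sigma$ be the sum of the moduli of the near terms. The term $\alpha=i$ shows that $\Sigma\ge1$. By \eqref{far},
\[
\frac{|\mathcal Z(x_i+\zeta)|}{\mathcal Z(x_i+\operatorname{Re}\zeta)}\ge\frac{\Sigma\cos(1/2)-1/27}{\Sigma+1/27}>\frac12 .
\]
The same holds after shrinking $\operatorname{Im}\zeta$, which proves the claim.

\underline{Step 2:} We prove \eqref{loc}.
Let $\nu$ be the probability measure on $\CC^D$ with density proportional to $e^{-2s\|w\|^2}$. Let $\mathcal F$ be the closed subspace of entire functions in $L^2(\nu)$, and $\Pi$ the orthogonal projection onto $\mathcal F$. The functions $\varphi_i(w)=\exp(2sw^Tx_i-s\|x_i\|^2)$ satisfy $\langle\varphi_i,\varphi_j\rangle=e^{-sd_{ij}}$. Moreover, $|\varphi_i|^2d\nu$ is the law of $x_i+\zeta$ with $\zeta\sim\nu$. For real $a\ne0$, the variable $|\zeta^Ta|^2$ is exponential with mean $\|a\|^2/(2s)$. Hence $\nu(\Omega_i^c)\le n^{-6}$.

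Define $\mathcal T_\alpha F=\Pi(\overline{g_\alpha}F)$. For $F\in\mathcal F$,
\[
\big\langle F,\mathcal T_\alpha\varphi_i-g_\alpha(x_i)\varphi_i\big\rangle
=\E\Big[\big(g_\alpha(x_i+\zeta)-g_\alpha(x_i)\big)\frac{F}{\varphi_i}(x_i+\zeta)\Big].
\]
The function of $\zeta$ in brackets is holomorphic near $\Omega_i$ and vanishes at $0$. Its mean over each circle $\{e^{\mathrm it}\zeta\}$ with $\zeta\in\Omega_i$ is therefore zero. As $\nu$ and $\Omega_i$ are invariant under these rotations, the event $\zeta\in\Omega_i$ contributes nothing. Since $\E|(F/\varphi_i)(x_i+\zeta)|^2=\|F\|^2$, Cauchy--Schwarz bounds the rest by $3n^{-3}\|F\|$. With $\Psi v=\sum_iv_i\varphi_i$, we obtain
\[
\|\mathcal T_\alpha\Psi v-\Psi G_\alpha v\|\le3n^{-5/2}\|v\| .
\]
The bound $\sum_\alpha|g_\alpha|^2\le2$ gives $\sum_\alpha\|\mathcal T_\alpha F\|^2\le2\|F\|^2$ and $\|\sum_\alpha\mathcal T_\alpha F_\alpha\|^2\le2\sum_\alpha\|F_\alpha\|^2$. Therefore
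\begin{align*}
\sum_\alpha\|\Psi G_\alpha v\|^2&\le4\|\Psi v\|^2+18n^{-4}\|v\|^2,\\
\Big\|\Psi\sum_\alpha G_\alpha v_\alpha\Big\|^2&\le\sum_\alpha\big(4\|\Psi v_\alpha\|^2+18n^{-4}\|v_\alpha\|^2\big).
\end{align*}
Also $\sum_\alpha\|G_\alpha v\|^2=\|v\|^2$ and $\|\sum_\alpha G_\alpha v_\alpha\|^2\le\sum_\alpha\|v_\alpha\|^2$. Since $|v|_s^2=\|\Psi v\|^2+\|v\|^2$, this proves \eqref{loc}.

\underline{Step 3:} We treat real perturbations.
From now on $s=\theta_1^*$ and $\delta_0=\eta/(100\ln n)$. For complex $\delta$ with $|\delta|\le2\delta_0$, separating near and far indices gives
\begin{equation}\label{Ebound}
\|E(\delta)-I\|\le(e^{0.16}-1)+\tfrac1{27}\le\tfrac12 .
\end{equation}
Let $P_{\alpha,k}$ be the matrix with entries
\[
e^{-sd_{i\alpha}-sd_{j\alpha}}\,\frac{\big(2s(x_i-x_\alpha)^T(x_j-x_\alpha)\big)^k}{k!} .
\]
It is positive semidefinite by the Schur product theorem. We have $\sum_kP_{\alpha,k}=K(s)$ and
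\[
e^{\delta D_\alpha}K(s+\delta)e^{\delta D_\alpha}=\sum_{k\ge0}(1+\delta/s)^kP_{\alpha,k}.
\]
Let $\delta\in[-\delta_0,\delta_0]$ and $k_0=\lceil10s\ln n/\eta\rceil$. For $k\le k_0$ we have $(1+\delta/s)^k\le C$. For $k>k_0$, since $(4s+\eta)/(4s+2\eta)\le e^{-\eta/(5s)}$, we have $(1+\delta/s)^k\le n^{-2}(1+\eta/(2s))^k$. Furthermore,
\[
\sum_k\big(1+\eta/(2s)\big)^k(P_{\alpha,k})_{ii}=e^{\eta d_{i\alpha}}\le(G_\alpha)_{ii}^{-2}.
\]
So the positive semidefinite matrix $\sum_\alpha\sum_{k>k_0}(1+\delta/s)^kG_\alpha P_{\alpha,k}G_\alpha$ has trace at most $1$. Applying the second inequality of \eqref{loc} at $s+\delta$, and the first one at $s$, we get
\begin{align}
|E(\delta)v|_{s+\delta}^2&\le4\sum_\alpha|e^{\delta D_\alpha}G_\alpha v|_{s+\delta}^2\notag\\
&\le C\sum_\alpha|G_\alpha v|_s^2+4\|v\|^2+4v^TE(2\delta)v\ \le\ C|v|_s^2 .\label{real}
\end{align}

\underline{Step 4:} We pass to complex perturbations.
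The matrix function
\[
A(\delta)=R^{-1/2}E(\delta)K(s+\delta)E(\delta)R^{-1/2}
\]
is entire. By \eqref{Ebound}, $\|A\|\le Cn$ on the disc $|\delta|\le\delta_0$. By \eqref{real}, $\|A\|\le C$ on its real diameter.

The two-constants theorem \cite{Ransford} states that a bounded holomorphic function whose modulus is at most $a$ on one part of the boundary, and at most $a'$ on the rest, has modulus at most $a^\omega a'^{1-\omega}$, where $\omega$ is the harmonic measure of the first part. In each half disc, the harmonic measure of the semicircle is
\[
\frac2\pi\Big|\arg\frac{\delta_0+\delta}{\delta_0-\delta}\Big|\le C|\delta|/\delta_0 .
\]
We apply the theorem to $u^TA(\delta)v$ for complex unit vectors $u,v$, and obtain $\|A(\delta)\|\le Cn^{C|\delta|/\delta_0}$. This is bounded for $|\delta|\le\delta_0/\ln n$, a radius of order $(\ln n)^{-4}$. Hence
\[
M(h)=(\theta_2^*+h_2)A(h_1)+(\theta_3^*+h_3)R^{-1/2}E(h_1)^2R^{-1/2}
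\]
is bounded by $C$ for $\|h\|\le c/\ln^4n$. Since $M(0)=I$, the Schwarz lemma gives $\|M(h)-I\|\le C\|h\|\ln^4n$ there. It remains to decrease $c$.
\end{proof}

\section{Proofs for Sections \ref{s:GP} and \ref{s:partial}}

Write $\ell=\ln^4n$ and $\kappa=\sqrt n\,\ell^2$, so that Condition A reads $\kappa r_n^2\to0$. Let $z=R^{-1/2}y\sim\mathcal N(0,I)$ and $q(A)=z^TAz-\Tr A$. Then $\E q(A)=0$ and $\E|q(A)|^2\le2\|A\|_F^2$. Transposition never involves conjugation.

We use Cauchy's estimates in the following form. If a holomorphic function is bounded by $a$, in some norm, for $\|h\|\le c/\ell$, then its Taylor coefficients of order $k$ are bounded by $a(C\ell)^k$ in that norm. In bounds that involve $h$, the terms $O_\PP(1)$ and $o_\PP(1)$ do not depend on $h$.

\subsection{Lemmas}

\begin{lm}\label{l:mat}
For every real square matrix $L$,
\[
\|L\|\le\|L+L^T\|+\|L^2\|^{1/2},\qquad|\Tr L^3|\le\tfrac32\|L+L^T\|_F\|L^2\|_F .
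\]
\end{lm}

\begin{proof}
The identity $L^TL=(L+L^T)L-L^2$ gives $\|L\|^2\le\|L+L^T\|\|L\|+\|L^2\|$, and the first bound follows. Let $\lambda_j$ be the complex eigenvalues of $L$. Schur triangularization gives $\sum_j(\operatorname{Re}\lambda_j)^2\le\frac14\|L+L^T\|_F^2$ and $\sum_j|\lambda_j|^4\le\|L^2\|_F^2$. We conclude with $|\operatorname{Re}\lambda^3|\le3|\operatorname{Re}\lambda||\lambda|^2$ and Cauchy--Schwarz.
\end{proof}

For $\|h\|\le c/\ell$, Proposition \ref{p:gauge} allows us to define $M(h)^{-1/2}$, $\ln M(h)$ and $\ln E(h_1)$ by power series. Set
\[
X(h)=M(h)^{-1/2}R^{-1/2}E(h_1)R^{1/2}=I+X_1(h)+X_2(h)+\cdots,
\]
where $X_k$ is homogeneous of degree $k$. Let $U=R^{-1/2}E'(0)R^{1/2}$.

\begin{lm}\label{l:X}
We have $\|X(h)\|_F\le C\sqrt n$ for $\|h\|\le c/\ell$, and $X(h)^TX(h)=R^{1/2}R_{\theta^*+h}^{-1}R^{1/2}$ for real $h$ in this ball. For $h\in\R^3$,
\[
X_1(h)=h_1U+V(h),\qquad X_1(h)+X_1(h)^T=-H(h),
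\]
where $V(h)$ is symmetric and linear in $h$, with $\|V(h)\|\le C\ell\|h\|$. Finally, for $k=1,2$,
\[
\|U^k\|_F\le C\sqrt n\,\ell^k,\qquad\|U^k\|\le C\|R\|^{1/2}\ell^k,\qquad\|X_1(h)^2\|_F\le C\kappa\|h\|^2 .
\]
\end{lm}

\begin{proof}
We have $\|R^{-1/2}\|\le C$ and $\|R^{1/2}\|_F^2=\Tr R\le Cn$, which gives the first bound. The formula for $X^TX$ follows from the definition of $M$, and its linear term is $X_1+X_1^T=-H$. The matrix $V(h)$ is the linear term of $M(h)^{-1/2}$. Cauchy's estimates bound it, and they give $\|E'(0)\|\le C\ell$. The bounds on $U^k=R^{-1/2}E'(0)^kR^{1/2}$ follow. For the last bound, expand $(h_1U+V(h))^2$.
\end{proof}

When $\FI$ is invertible, define for $k,l\le3$
\[
L_k=X_1(\FI^{-1/2}e_k),\qquad\Delta_k=-q(L_k),\qquad(\Gamma_0)_{kl}=\mathbf 1_{k=l}+q(L_k^TL_l).
\]
The matrices $H_k=-L_k-L_k^T$ satisfy $\Tr(H_kH_l)=2\cdot\mathbf 1_{k=l}$. Thus $\Delta$ has covariance $I_3$.

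\begin{lm}\label{l:exp}
Under Condition A, $\iota_n\ge r_n^{-2}\ln n$ for large $n$, so that $\kappa/\iota_n\to0$. With $u=\FI^{1/2}h$, write
\[
\Lambda(\theta^*+h)-\Lambda(\theta^*)=-\Delta^Tu+\tfrac12u^T\Gamma_0u+\mathcal R(u).
\]
Then $|\mathcal R(u)|\le o_\PP(1)(1+\|u\|)$ for all real $h$ with $\|h\|\le r_n$. Moreover, $\mathcal R$ and its first two derivatives tend to $0$ in probability, uniformly on bounded sets of $u$.
\end{lm}

\begin{proof}
Call $f(h)$ the left-hand side. By Lemma \ref{l:X}, $f=\mathcal K+\frac12q(X^TX-I)$, where
\[
\mathcal K=\tfrac12\Tr(X^TX-I)-\ln\det X,\qquad\ln\det X=\Tr\ln E-\tfrac12\Tr\ln M .
\]
This expression is holomorphic for $\|h\|\le c/\ell$, with $|\mathcal K|\le Cn$ and $\|X^TX-I\|_F\le Cn$. So the Taylor coefficients of $f$ of order $k\ge1$ have $L^1(\PP)$ norm at most $n(C\ell)^k$. Let $f_k$ and $\mathcal K_k$ denote the homogeneous parts. Since $n\ell^4=\kappa^2$, summing the series gives, after decreasing $c$,
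\begin{equation}\label{tail}
\sum_{k\ge4}|\mathcal K_k(h)|\le C\kappa^2\|h\|^4,\qquad\sum_{k\ge4}|f_k(h)|\le O_\PP(1)\kappa^2\|h\|^4
\end{equation}
for complex $h$ with $\|h\|\le c/\ell$. Expanding $\ln\det X$ at the origin, we find $\mathcal K_1=0$ and
\begin{align*}
\mathcal K_2&=\tfrac12\Tr(X_1^TX_1+X_1^2)=\tfrac12h^T\FI h,&
\mathcal K_3&=-\Tr(HX_2)-\tfrac13\Tr X_1^3 .
\end{align*}
For real $h$ we have $\|H(h)\|_F=\sqrt2\|u\|$ and $\|X_2(h)\|_F\le C\kappa\|h\|^2$. Lemmas \ref{l:mat} and \ref{l:X} then give
\begin{equation}\label{K3}
|\mathcal K_3(h)|\le C\kappa\|h\|^2\|u\| .
\end{equation}
In particular, $\mathcal K(h)\le h^T\FI h+C\kappa^2\|h\|^4$.

Note that $r_n>0$, because $B$ is continuous and $B(\theta^*)=0$. Take for $h$ an eigenvector of $\FI$ for $\iota_n$ with $\|h\|=2r_n$. For large $n$, $\theta^*+h\in\Theta$. Jensen's inequality gives $\mathcal K(h)=\E f(h)\ge2B(\theta^*+h)>20\ln n$. Hence $4\iota_nr_n^2\ge20\ln n-o(1)$, which proves the first assertion.

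The first three random terms are
\begin{gather*}
f_1=q(X_1),\qquad f_2=\mathcal K_2+\tfrac12q(X_1^TX_1)+q(X_2),\\
f_3=\mathcal K_3+q(X_3)+\sum_{k=1}^3u_k\,q(L_k^TX_2).
\end{gather*}
Thus $\mathcal R=q(X_2)+f_3+\sum_{k\ge4}f_k$. The coefficients of $X_2$ and $X_3$ have Frobenius norms at most $C\kappa$ and $C\kappa\ell$. By Lemmas \ref{l:mat} and \ref{l:X}, $\|L_k\|\le\sqrt2+o(1)$. Also $\ell\|h\|\le\|u\|$ for large $n$. With \eqref{K3}, this yields for real $h$
\begin{equation}\label{cubic}
|q(X_2(h))+f_3(h)|\le O_\PP(1)\,\kappa\|h\|^2(1+\|u\|).
\end{equation}
Since $\kappa r_n^2\to0$, the bound on $\mathcal R$ follows from \eqref{tail} and \eqref{cubic}.

For bounded $u$ we have $\kappa\|h\|^2\le C\kappa/\iota_n\to0$. The polynomial in $u$ on the left of \eqref{cubic} has degree three and tends to zero on the real unit ball, so its coefficients tend to zero. With \eqref{tail}, $\mathcal R\to0$ uniformly on bounded subsets of $\CC^3$, in probability. Cauchy's formula gives the same for its derivatives.
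\end{proof}

The matrix $\Gamma_0$ may stay random. The next lemma shows that the score is asymptotically Gaussian given this randomness.

\begin{lm}\label{l:mixed}
Under Condition A, for large $n$ there exist a deterministic unit vector $t\in\R^3$, a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable variable $\gamma>0$ and a vector $\Delta'=\Delta+o_\PP(1)$ such that, with $\Gamma=I_3+(\gamma-1)tt^T$:
\begin{enumerate}
\item[(a)] $\Gamma_0=\Gamma+o_\PP(1)$, $\E\gamma\to1$, $\E\gamma^4=O(1)$ and $1/\gamma=O_\PP(1)$;
\item[(b)] $\Var\gamma\to0$ if and only if $\xi_n\to0$;
\item[(c)] $\E(e^{\mathrm iv^T\Delta'}\mid\mathcal G)=e^{-v^T\Gamma v/2}+o_\PP(1)$ for all $\mathcal G$-measurable $v=O_\PP(1)$.
\end{enumerate}
\end{lm}

\begin{proof}
Write $A\approx A'$ when $\|A-A'\|_F\to0$.

\underline{Step 1:} We reduce to a single matrix.
Let $\delta_n=\sqrt{(\FI^{-1})_{11}}\le\iota_n^{-1/2}$ and
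\[
t=\FI^{-1/2}e_1/\delta_n,\qquad W=\delta_nU,\qquad V_k=V(\FI^{-1/2}e_k).
\]
Then $L_k=t_kW+V_k$. By Lemma \ref{l:X},
\[
\|V_k\|\le\frac{C\ell}{\sqrt{\iota_n}}\to0,\qquad\|W\|_F+\|V_k\|_F\le\frac{C\sqrt n\,\ell}{\sqrt{\iota_n}},\qquad\|W^2\|_F\le\frac{C\kappa}{\iota_n}.
\]
Hence $W^2\approx0$, and every product of $V_k$ with $W$, $W^T$ or $V_l$ is $\approx0$. In particular,
\begin{equation}\label{G0}
\Gamma_0=I_3+q(W^TW)\,tt^T+o_\PP(1).
\end{equation}
The matrix $\bar H=\sum_kt_kH_k=-W-W^T-2\sum_kt_kV_k$ satisfies
\begin{equation}\label{WW}
\|\bar H\|_F=\sqrt2,\qquad W^TW\approx-W^T\bar H .
\end{equation}
We have $\xi_n=\|W+W^T\|+o(1)\le\sqrt2+o(1)$. Lemma \ref{l:mat} and \eqref{WW} give
\[
\|W\|-o(1)\le\xi_n\le2\|W\|+o(1),\qquad\|W\|^2\le\|W^TW\|_F\le\sqrt2\|W\|+o(1).
\]
So $\|W^TW\|_F$ is bounded, and it tends to $0$ if and only if $\xi_n$ does.

\underline{Step 2:} We split off the large singular values.
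Let $P$ be the spectral projection of $W^TW$ on $(\epsilon^2,\infty)$, and $Q=I-P$. The rank of $P$ is at most $C\epsilon^{-4}$, and $\epsilon^2P\preceq W^TW$. Hence
\[
\|PV_k\|_F\le C\epsilon^{-2}\|V_k\|,\qquad\|PW\|_F\le\epsilon^{-1}\|W^2\|_F,\qquad\|WQ\|\le\epsilon .
\]
Let $\epsilon=\epsilon_n\to0$ so slowly that $PV_k\approx0$ and $PW\approx0$. Then
\[
L_k\approx t_kQWP+QL_kQ,\qquad\|QH_kQ\|\to0 .
\]
By \eqref{WW}, $\|QW^TW\|_F\le\sqrt2\epsilon+o(1)$. Consequently
\begin{equation}\label{WW2}
W^TW\approx PW^TWP\approx PW^TQWP .
\end{equation}

\underline{Step 3:} We condition on $Pz$.
Let $\mathcal G=\sigma(Pz)$, $\Sigma_{kl}=\frac12\Tr(QH_kQH_l)$, and
\[
\Delta'_k=-t_k\,z^TQWPz+\tfrac12q(QH_kQ),\qquad\gamma=\|QWPz\|^2+t^T\Sigma t .
\]
By Step 2, $\E\|\Delta'-\Delta\|^2\to0$. Given $\mathcal G$, the vector $\Delta'$ is centered with covariance $\|QWPz\|^2tt^T+\Sigma$. The expectation of this matrix tends to $I_3$, the covariance of $\Delta$. Therefore $\E\gamma\to1$, and the conditional covariance equals $\Gamma+o(1)$. Since $\gamma-\E\gamma=q(PW^TQWP)$, equations \eqref{G0} and \eqref{WW2} give $\Gamma_0=\Gamma+o_\PP(1)$ and $\Var\gamma=2\|W^TW\|_F^2+o(1)$. This proves (b).

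We can write $\gamma=a_0+\sum_{j\ge1}a_j\zeta_j^2$ with all $a_j\ge0$ and independent standard normal $\zeta_j$. Minkowski's inequality gives $\E\gamma^4\le C(\E\gamma)^4$. For $x>0$,
\[
\PP(\gamma\le x)\le e\,\E e^{-\gamma/x}=e^{1-a_0/x}\prod_{j\ge1}(1+2a_j/x)^{-1/2}\le e\,(1+2\E\gamma/x)^{-1/2}.
\]
This shows that $\gamma>0$ almost surely and completes (a).

Finally, given $\mathcal G$, diagonalization shows that $v^T\Delta'$ has the law of $\sum_j\big(\beta_j\zeta_j+\lambda_j(\zeta_j^2-1)\big)$, with $\max_j|\lambda_j|=o_\PP(1)$ and $\sum_j(\beta_j^2+2\lambda_j^2)=v^T\Gamma v+o_\PP(1)=O_\PP(1)$. The logarithm of its characteristic function at $1$ is
\[
\sum_j\Big(-\mathrm i\lambda_j-\tfrac12\ln(1-2\mathrm i\lambda_j)-\frac{\beta_j^2}{2(1-2\mathrm i\lambda_j)}\Big)=-\tfrac12v^T\Gamma v+o_\PP(1).
\]
This is (c).
\end{proof}

\subsection{Proof of Theorem \ref{t:cons}}

\begin{proof}
On the box containing $\Theta$, we have $\|R_\theta^{-1}\|\le C$, and the entries of $\partial R_\theta/\partial\theta_k$ are bounded. Hence $\|\nabla\Lambda\|\le Cn(n+\|y\|^2)$. By Markov's inequality, $\|y\|^2\le n^2$ outside an event of probability $C/n$, and then $\Lambda$ is $Cn^3$-Lipschitz.

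The set $\mathcal A=\{\theta\in\Theta:B(\theta)>10\ln n\}$ contains an $n^{-3}$-net with at most $Cn^9$ points. If $\hth\in\mathcal A$ and $\|y\|^2\le n^2$, some point $\theta$ of the net satisfies $\Lambda(\theta)\le\Lambda(\theta^*)+C$. For each point, this has probability at most
\[
e^{C/2}\,\E e^{-(\Lambda(\theta)-\Lambda(\theta^*))/2}=e^{C/2-B(\theta)}\le Cn^{-10}.
\]
A union bound concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:clt}}

\begin{proof}
\underline{Step 1:} We prove (i), by the usual argument for nearly quadratic likelihoods (see \cite{Geyer}).
The bound on $\iota_n$ is in Lemma \ref{l:exp}. Let $\hat h=\hth-\theta^*$ and $\hat u=\FI^{1/2}\hat h$. By Theorem \ref{t:cons} and Lemmas \ref{l:exp} and \ref{l:mixed}, with probability tending to one,
\[
0\ge\Lambda(\hth)-\Lambda(\theta^*)\ge\tfrac12\big(\min(1,\gamma)-o_\PP(1)\big)\|\hat u\|^2-O_\PP(1)(1+\|\hat u\|).
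\]
Hence $\hat u=O_\PP(1)$. With probability tending to one, $\hth$ is interior to $\Theta$ and $\nabla\Lambda(\hth)=0$. Lemma \ref{l:exp} then gives
\begin{gather}
\hat u=\Gamma^{-1}\Delta'+o_\PP(1),\qquad\FI^{-1/2}J_n\FI^{-1/2}=\Gamma+o_\PP(1),\label{lin}\\
2\big(\Lambda(\theta^*)-\Lambda(\hth)\big)=\|\Gamma^{-1/2}\Delta'\|^2+o_\PP(1).\label{lr}
\end{gather}

\underline{Step 2:} We prove (ii).
Let $\tilde J=\FI^{1/2}\Gamma\FI^{1/2}$. By \eqref{lin}, $(1-o_\PP(1))\tilde J\preceq J_n\preceq(1+o_\PP(1))\tilde J$. So $J_n$ is positive definite with probability tending to one, and the singular values of $A=J_n^{1/2}\tilde J^{-1/2}$ tend to $1$. Being a product of two positive definite matrices, $A$ has positive eigenvalues. They lie between its extreme singular values. Thus
\[
\|A-I_3\|_F^2=\|A\|_F^2-2\Tr A+3=o_\PP(1).
\]
The matrix $O=\tilde J^{1/2}\FI^{-1/2}\Gamma^{-1/2}$ is orthogonal and $\mathcal G$-measurable, and
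\[
J_n^{1/2}\hat h=AO\,\Gamma^{1/2}\hat u=O\,\Gamma^{-1/2}\Delta'+o_\PP(1).
\]
Lemma \ref{l:mixed}(c), with $v=\Gamma^{-1/2}O^Tv_0$ and $v_0$ fixed, shows that $O\,\Gamma^{-1/2}\Delta'\law\mathcal N(0,I_3)$. With \eqref{lr}, this proves \eqref{cltJ}.

\underline{Step 3:} We prove (iii).
If $\xi_n\to0$, then $\Gamma\to I_3$ in probability, and \eqref{cltI} follows from \eqref{lin}. Otherwise, by Lemma \ref{l:mixed}(a) and (b), $\gamma$ converges in law along a subsequence to a positive nonconstant variable $\gamma_\infty$ with mean $1$. By \eqref{lin} and Lemma \ref{l:mixed}(c), $t^T\hat u$ then converges in law to $\zeta/\sqrt{\gamma_\infty}$, with $\zeta$ standard normal and independent of $\gamma_\infty$. The second moment of this law is $\E(1/\gamma_\infty)>1$, by Jensen's inequality. So \eqref{cltI} fails.

For the two sufficient conditions, we show that
\begin{equation}\label{xi}
\xi_n\le C\iota_n^{-1/2}\min\big(\ell\|R\|^{1/2},N^2\big),
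\end{equation}
which is enough since $\sqrt n\,\ell^2/\iota_n\to0$. The first bound follows from Lemma \ref{l:X}. For the second, each coordinate in \eqref{embed} takes two values. On the whole cube, the kernel matrix is the $D$-th Kronecker power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, with $\rho=e^{-s}$ or $\rho=e^{-s/2}$. Its eigenvectors do not depend on $s$, and its eigenvalues are $(1+\rho)^{D-k}(1-\rho)^k$. Hence $\pm K'(\theta_1^*)\preceq CD\,K(\theta_1^*)$ on the cube, and therefore on every design. Thus $\|H(e_1)\|\le CN^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:pred}}

\begin{proof}
\underline{Step 1:} We expand the Kriging weights.
Fix $\sigma\in S_N$ and apply Proposition \ref{p:gauge} to the $n+1$ points $\sigma_1,\dots,\sigma_n,\sigma$. Let $R_\theta^+$ be their covariance matrix, nugget included. In this step, $E$ denotes the upper $n\times n$ block of the resulting rescaling $E^+$, and $M$ and $U$ are formed from this $E$. For $\theta=\theta^*+h$, $\|h\|\le c/\ell$ and complex vectors $v,v'$,
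\[
\big|v^T(E^+R_\theta^+E^+-R_{\theta^*}^+)v'\big|\le\tfrac12\|(R_{\theta^*}^+)^{1/2}v\|\,\|(R_{\theta^*}^+)^{1/2}v'\| .
\]
Taking $v,v'$ supported on the first $n$ coordinates gives $\|M(h)-I\|\le1/2$. So the proof of Lemma \ref{l:X} applies to this $E$. Taking for $v'$ the last basis vector gives $\|R^{-1/2}Ek_\theta(\sigma)\|\le C$. Hence $\omega(h)=M(h)^{-1}R^{-1/2}E(h_1)k_\theta(\sigma)$ is holomorphic and bounded by $C$, and
\[
\widehat Y_{\theta^*+h}(\sigma)=w_\sigma(h)^Tz,\qquad w_\sigma(h)=R^{1/2}E(h_1)R^{-1/2}\omega(h).
\]
Since $\|w_\sigma(h)\|\le C\|R\|^{1/2}$, its Taylor coefficients of order $k\ge2$ have norm at most $\|R\|^{1/2}(C\ell)^k$. The coefficients of $h_2$ and $h_3$ are those of $\omega$, and have norm at most $C\ell$. The coefficient of $h_1$ has the additional term $U^T\omega(0)$. By Lemmas \ref{l:mat} and \ref{l:X},
\[
\|U\|\le\|H(e_1)\|+C\ell\|R\|^{1/4}.
\]
All these bounds are uniform in $\sigma$.

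\underline{Step 2:} We take the maximum over a deterministic set $\mathcal S$ of inputs.
For vectors $a_\sigma$ of norm at most $a$, we have $\E\max_{\sigma\in\mathcal S}|a_\sigma^Tz|\le a\sqrt{2\ln(2|\mathcal S|)}$. We apply this to each Taylor coefficient and sum the series. After decreasing $c$, for all real $h$ with $\|h\|\le c/\ell$,
\begin{multline*}
\max_{\mathcal S}\big|\widehat Y_{\theta^*+h}-\widehat Y_{\theta^*}\big|\le O_\PP(1)\sqrt{\ln(2|\mathcal S|)}\\
\times\Big(\|H(e_1)\||h_1|+\ell\|R\|^{1/4}\|h\|+\ell^2\|R\|^{1/2}\|h\|^2\Big).
\end{multline*}
By Theorem \ref{t:clt}(i), $\hat h_1=O_\PP\big(\sqrt{(\FI^{-1})_{11}}\big)$ and $\|\hat h\|=O_\PP(\iota_n^{-1/2})$. Also $\ell^2\|R\|^{1/2}/\iota_n\le C\kappa/\iota_n\to0$. Therefore
\begin{equation}\label{maxS}
\max_{\mathcal S}\big|\widehat Y_{\hth}-\widehat Y_{\theta^*}\big|=O_\PP\Big(\sqrt{\ln(2|\mathcal S|)}\,\big(\xi_n+\ell\|R\|^{1/4}\iota_n^{-1/2}\big)\Big).
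\end{equation}

\underline{Step 3:} We show that $\exp(C\ln^2n)$ inputs suffice.
Choose an integer $d_0\le C\ln n$ such that $(1+x)e^{-\theta_{1,\min}x}\le n^{-5}$ for $x\ge d_0$. Call $(\min(d(\sigma,\sigma_j),d_0))_{j\le n}$ the \emph{profile} of $\sigma$. If $\sigma$ and $\sigma'$ have the same profile, the entries of $k_\theta(\sigma)-k_\theta(\sigma')$ and their gradients are $O(n^{-5})$. Since $\|\partial R_\theta^{-1}/\partial\theta_k\|\le Cn$, the map $\theta\mapsto\widehat Y_\theta(\sigma)-\widehat Y_\theta(\sigma')$ is $Cn^{-3}\|y\|$-Lipschitz. Up to an error $o_\PP(\iota_n^{-1/2})$, we may thus restrict the maximum to a set $\mathcal S$ with one input per profile.

If the profile of $\sigma$ is not identically $d_0$, pick $i$ with $d(\sigma,\sigma_i)<d_0$. Only the indices $j$ with $d_{ij}<2d_0$ can have $d(\sigma,\sigma_j)<d_0$. Let $\mathcal C_i$ be the set of coordinates where some such $x_j$ differs from $x_i$. Each differing coordinate contributes at least $1/2$ to $d$. So $|\mathcal C_i|\le4nd_0$, and $x(\sigma)$ differs from $x_i$ in fewer than $2d_0$ coordinates. The profile is determined by $i$, by the set of those coordinates that lie in $\mathcal C_i$, and by the number of the others. Hence
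\[
|\mathcal S|\le1+2nd_0(1+4nd_0)^{2d_0}\le\exp(C\ln^2n).
\]
Now \eqref{maxS} gives the first bound of the theorem, and \eqref{xi} gives the second.
\end{proof}

\subsection{Proofs of the results on explicit designs and partial rankings}

\begin{proof}[Proof of Proposition \ref{p:geom}]
(i) We may assume that $\mu_p,\mu_q>0$. Write $s=\theta_{1,\min}$ and take $T\subset T_p$ with $m(T)=\mu_p$. Draw $k=\lfloor\mu_p\rfloor$ independent uniform indices $i_1,\dots,i_k$ in $T$. The expectation of $\sum_{a\ne b}e^{-sd_{i_ai_b}}$ is $k(k-1)/\mu_p\le k$. Fix an outcome where this sum is at most $k$. At least $k/2$ values of $a$ satisfy $\sum_{b\ne a}e^{-sd_{i_ai_b}}\le2$, and no index occurs more than three times among them. We obtain $T'\subset T$ with
\[
|T'|\ge\mu_p/12,\qquad\max_{i\in T'}\sum_{j\in T'}e^{-sd_{ij}}\le3 .
\]
For each $i\in T'$, add one index $j\ne i$ with $d_{ij}=p$, and call $T''$ the resulting set. By the triangle inequality, the row sums of $(e^{-sd_{ij}})_{i,j\in T''}$ are at most $6e^{2sp}$. So the restrictions of all the $R_\theta$ to $T''$ have their spectra in a fixed compact subset of $(0,\infty)$. Formula \eqref{B}, applied to $(y_i)_{i\in T''}$, gives
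\begin{align*}
B(\theta)&\ge c\sum_{i,j\in T''}(R_\theta-R)_{ij}^2\\
&\ge c\mu_p\Big[(\theta_2+\theta_3-\theta_2^*-\theta_3^*)^2+\big(\theta_2e^{-p\theta_1}-\theta_2^*e^{-p\theta_1^*}\big)^2\Big].
\end{align*}
The same holds for $q$. The map $\theta\mapsto(\theta_2+\theta_3,\theta_2e^{-p\theta_1},\theta_2e^{-q\theta_1})$ has a Lipschitz inverse on the image of $\Theta$. Hence $B(\theta)\ge c\min(\mu_p,\mu_q)\|\theta-\theta^*\|^2$, which proves (i).

(ii) If the subsequence has diameter at most $2c_0$, then $m(T)\le C$ and the claims are trivial, because $\Theta$ is bounded. Otherwise, each of its points $\sigma_i$ is at distance more than $c_0$ from another one. Walk along the subsequence from $\sigma_i$ to that point. The distance to $\sigma_i$ changes by at most $c_0$ at each step, so it takes a value $p\in[1,c_0]$ and a value $q\in(c_0,2c_0]$. There are $c_0^2$ such pairs. For one of them, $|T\cap T_p\cap T_q|\ge|T|/c_0^2$. Thus $\min(\mu_p,\mu_q)\ge m(T)/c_0^4$, and (i) applies.

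Finally, walk between two points that realize the diameter $\bar d$. The distance to the first point visits each interval $[2c_0k,2c_0k+c_0)$ with $0\le k\le\bar d/(2c_0)$. Points chosen in the intervals $k$ and $k'$ are at distance at least $c_0|k-k'|$. They form a set $T$ with $m(T)\ge c\bar d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:unif}]
Note that $N\to\infty$. With $s=\theta_{1,\min}$,
\begin{equation}\label{vol}
\sum_{\sigma\in S_N}e^{-sd(\mathrm{id},\sigma)}\le C^N=(N!)^{o(1)} .
\end{equation}
Indeed, the sum equals $\prod_{j\le N}\frac{1-e^{-js}}{1-e^{-s}}$ for $d_\tau$, and it is at most $(\sum_{k\in\mathbb Z}e^{-s|k|})^N$ for $d_S$.

(i) Let $\theta$ be an interior point of $\Theta$ that differs from $\theta^*$ only in its first coordinate. By \eqref{vol} and right-invariance, $\E\|R_\theta-R\|_F^2\le n^2(N!)^{-1+o(1)}\to0$. So $B(\theta)\to0$ in probability. The two joint laws of the design and the data thus merge in total variation, and no estimator is consistent under both.

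(ii) and (iii) Let $\pi=(1\ 2)$ or $\pi=(1\ 2)(3\ 4)$. These give two different values of $p=d(\mathrm{id},\pi)$. Split $S_N$ into $N!/2$ pairs $(\sigma,\pi\sigma)$, whose members are at distance $p$. Say that a pair is hit if its first member occurs in the first half of the design and its second member in the second half. This has probability at least $c\min(1,n/N!)^2$. These events are pairwise negatively correlated, because the halves are independent and $(1-2/N!)^k\le(1-1/N!)^{2k}$ for all $k$.

By Chebyshev's inequality, at least $(N!)^{\min(2a-1,1)-o(1)}$ pairs are hit, with probability tending to one. Take for $T$ one index from each of them. The corresponding permutations are distinct, so $m(T)\ge|T|/C^N$ by \eqref{vol}. Proposition \ref{p:geom}(i) gives, with probability tending to one,
\[
r_n^2\le n^{-\min(2-1/a,\,1/a)+o(1)} .
\]
The minimum is positive for $a>1/2$, and larger than $1/2$ for $2/3<a<2$. Also $N=O(\ln n)$ and $\|R\|\le Cn$. Theorems \ref{t:cons}--\ref{t:pred} and \eqref{xi} give the conclusions for every deterministic sequence of designs that satisfies this bound on $r_n$. We conclude by conditioning on the design.
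\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
The distance between two products of swaps is proportional to the number of swaps in which they differ. Let $\rho=e^{-\theta_1d(\mathrm{id},(1\,2))}$. Comparing covariances shows that, in group $p$,
\[
y_i=\rho^pY(\pi_p)+\varepsilon_i',\qquad\varepsilon_i'\sim\mathcal N(0,v_p(\theta)),\qquad v_p(\theta)=\theta_2(1-\rho^{2p})+\theta_3,
\]
where the $\varepsilon_i'$ are independent of each other and of $(Y(\pi_p))_p$. The map $\theta\mapsto v=(v_0,v_1,v_2)$ is a diffeomorphism of $(0,\infty)^3$ onto its image, since $\theta_3=v_0$ and $\rho^2=(v_2-v_1)/(v_1-v_0)$. Group $p$ provides $k_p-1$ independent contrasts with law $\mathcal N(0,v_p)$, and these are independent of the group means $\bar y_0,\bar y_1,\bar y_2$. Hence $B(\theta)\ge c\min_p(k_p-1)\|\theta-\theta^*\|^2$, which gives both bounds on $r_n$.

(i) Theorem \ref{t:clt} gives \eqref{cltJ} and $\iota_n\ge cn$. Observing $Y(\mathrm{id})$ in addition to $y$ can only increase the Fisher information, and by the representation above the information is then $O(n)$. So $\FI\preceq CnI_3$ and $(\FI^{-1})_{11}\ge c/n$.

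Let $\rho_*$ be the value of $\rho$ at $\theta^*$. The statistics $\bar y_0$ and $\sqrt n(\bar y_1-\rho_*\bar y_0)$ have bounded variances under $\theta^*$. Their covariance under $\theta$ is $\sqrt n\,(\theta_2(\rho-\rho_*)-\rho_*\theta_3/k_0)$, whose derivative in $\theta_1$ is of order $\sqrt n$. Thus $\|H(e_1)\|\ge c\sqrt n$ and $\xi_n\ge c$. By Theorem \ref{t:clt}(iii), \eqref{cltI} fails.

(ii) Let $s_p^2$ be the unbiased sample variance of group $p$. Up to a constant,
\[
\Lambda(\theta)=\sum_{p=0}^2\frac{k_p-1}{2}\Big(\ln v_p+\frac{s_p^2}{v_p}\Big)+\Lambda_0(\theta),
\]
where $\Lambda_0$ is the negative log-likelihood of the three means. As the centers are distinct, the covariance matrix of the means is uniformly positive definite. So $\Lambda_0$ and its first two derivatives are $O_\PP(1)$, uniformly on $\Theta$. By Theorem \ref{t:cons}, $\hth$ is consistent. The likelihood equations in the coordinates $v$ then give $v_p(\hth)=s_p^2+O_\PP(1/k_p)$.

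Consequently $v_1(\hth)-v_1(\theta^*)=O_\PP(n^{-1/2})=o_\PP(1/k_0)$. By the delta method, $\sqrt{k_0}\,\hat h$ converges in law to a nondegenerate Gaussian vector $G$ of the plane orthogonal to $\nabla v_1(\theta^*)$. Taylor's formula yields
\[
k_0\nabla v_1(\hth)^T\hat h\law\mathcal Q,\qquad k_0\nabla v_1(\theta^*)^T\hat h\law-\mathcal Q,\qquad\mathcal Q=\tfrac12G^T\nabla^2v_1(\theta^*)G .
\]
Since $\partial v_1/\partial\theta_3=1$, the pair $(G_1,G_2)$ is nondegenerate in $\R^2$, and $\mathcal Q$ is a nonzero quadratic form of this pair. So $\mathcal Q\ne0$ almost surely.

In the coordinates $v$, the Hessian of $\Lambda$ at the estimator is at least $c\diag(k_0,k_1,k_2)$ with probability tending to one. As $\hth$ is a critical point, $J_n$ is then positive definite and $\hat h^TJ_n\hat h\ge cn(\nabla v_1(\hth)^T\hat h)^2$. Likewise, the contrasts of group $1$ give $\hat h^T\FI\hat h\ge cn(\nabla v_1(\theta^*)^T\hat h)^2$. Both lower bounds tend to infinity in probability, because $n/k_0^2\to\infty$.
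\end{proof}

\begin{proof}[Proof of Proposition \ref{p:partial}]
Proposition \ref{p:gauge} holds for arbitrary points of a Euclidean space. In the proofs of the lemmas and theorems, permutations were used only for the bound $N^2$ in \eqref{xi} and in Step 3 of the proof of Theorem \ref{t:pred}. This proves (i), and (ii) is \eqref{maxS} with $\mathcal S=\mathcal X_n$.

In the proof of Proposition \ref{p:geom}(i), the triangle inequality served only to bound the row sums over $T''$. For a squared Euclidean distance, $d_{ij}\le p$ and $d_{i'j'}\le p$ imply $d_{jj'}\ge d_{ii'}/3-2p$. If $T'$ is selected with $\theta_{1,\min}/3$ in place of $\theta_{1,\min}$, these row sums obey the same bound as before. This proves (iii).
\end{proof}

\end{document}
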